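\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=1in,right=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Comp}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R^+}
\newcommand{\intRp}{\int_{\Rp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the $L^1$ stability of kinetic epidemic models\\
with prescribed contact dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Social heterogeneity can be built into an SEIR model by letting the number of
contacts in each compartment follow a Fokker--Planck equation. For such a system
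with a bounded contact function, Franceschi, Medaglia and Zanella obtained
uniqueness from an exponential $L^1$ stability estimate. We give a short proof of
their theorem. It rests on one inequality for the distance between two
solutions, which also gives positivity when one of them is zero. No
regularization of the sign function and no splitting of the dynamics are needed.
For nonnegative data of unit mass, the exponent depends only on the bound on the
contact function. As in the original proof, the mean values entering the drift
are the same for the two solutions. We show by an example that the estimate is
false, for every exponent, if each solution supplies its own mean values.
\end{abstract}

\tableofcontents

\section{Introduction}

Kinetic epidemic models describe each compartment by a distribution of daily
contacts, which evolves together with the infection \cite{DPTZ,DTZ}. Franceschi,
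Medaglia and Zanella \cite{FMZ} introduced an SEIR system of this kind in which
the tails of the distribution are uncertain, see also \cite{LMXZ}. Their
uniqueness theorem \cite[Theorem 2.6]{FMZ} states that, for a bounded contact
function, the $L^1$ distance between two solutions grows at most exponentially.

The argument of \cite{FMZ} has several stages. The Fokker--Planck flow is shown
to be an $L^1$ contraction through a regularized sign function, a technique found
in \cite{CRS,EZ}, and its positivity is deduced. Positivity of the epidemic
exchange is treated by contradiction, one compartment at a time. The two facts
are then merged, and the resulting bound on the masses enters a Gronwall
estimate. Bonandin and Zanella \cite[Section 3.1]{BZ} follow this route for an
opinion-based model and carry out the merging by time splitting and Trotter's
formula. More recently, an $L^1$ comparison for differences of solutions has been
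used for a model on graphons \cite[Proposition 3]{BBF}. Positivity and stability
for a viral load model have been obtained from Markov semigroups and a fixed
point argument \cite[Theorem 1]{BF}.

In this paper we work with the coupled system from the start and do not prove
positivity beforehand. Moving agents, in the contact variable or between
compartments, cannot increase the $L^1$ distance as long as the two solutions use
the same nonnegative rates. Only the infection rate can violate this condition.
Measuring the violation gives inequality \eqref{eq:key} below, which holds for
solutions of any sign. Comparison with the zero solution then gives positivity,
and comparison with a second solution gives the theorem. The tools are the
fundamental theorem of calculus, the chain rule and Gronwall's lemma.

The individual ideas are classical. Inequality \eqref{eq:kato} is a
one-dimensional form of Kato's inequality \cite{Kato}. We prove it by integrating
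over intervals of constant sign, as Quinn \cite{Quinn} did for conservation laws.
That linear transfers do not increase the $\ell^1$ norm is standard for
compartmental systems, for which we refer to \cite{JS}. The link between
contraction, conservation of mass and order is that of Crandall and Tartar
\cite{CT}, and it is used in \cite{FMZ} for the Fokker--Planck step alone. Our
simplification comes from applying it directly to the full nonlinear system,
although that system is not a contraction.

One point in the statement needs care. The drift in compartment $J$ contains a
value $m_J$, which \cite{FMZ} introduces as the mean number of contacts. The
uniqueness proof there treats the contact operator as linear, so that $m_J$ is a
coefficient common to both solutions. We prove the theorem in this setting. We
also show that some such convention is unavoidable: if each solution uses its own
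means, the stated estimate is false. We make no claim about uniqueness alone for
that nonlinear variant.

Section \ref{sec:model} contains the model and the complete proof. Section
\ref{sec:examples}, which the proof does not use, identifies the best exponent
and gives the counterexample.

\section{The kinetic epidemic model}\label{sec:model}

Let $\Comp=\{S,E,I,R\}$, and let $f_J(x,t)$ be the density of agents of
compartment $J\in\Comp$ having $x\in\Rp=(0,+\infty)$ contacts. The uncertain
vector $\mathbf z$ of \cite{FMZ} acts only as a parameter, so we fix it and omit
it. We write $\norm{\cdot}$ for the norm of $L^1(\Rp)$, and we set
$h^\pm=\max\{\pm h,0\}$ and $\sign 0=0$. The system is
\begin{equation}\label{eq:seir}
\left\{
\begin{aligned}
\partial_t f_S&=-K(f_S,f_I)+\tfrac1\tau Q_S(f_S),\\
\partial_t f_E&=K(f_S,f_I)-\zeta f_E+\tfrac1\tau Q_E(f_E),\\
\partial_t f_I&=\zeta f_E-\gamma f_I+\tfrac1\tau Q_I(f_I),\\
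\partial_t f_R&=\gamma f_I+\tfrac1\tau Q_R(f_R),
\end{aligned}
\right.
\end{equation}
with constants $\zeta,\gamma,\tau>0$ and incidence rate
\begin{equation}\label{eq:K}
K(f_S,f_I)=f_S\,\Lambda[f_I],\qquad
\Lambda[h](x)=\intRp\kappa(x,x_*)h(x_*)\,dx_*,\qquad 0\le\kappa\le\bar\kappa .
\end{equation}
The bounds on the contact function $\kappa$ give, for every $h\in L^1(\Rp)$,
\begin{equation}\label{eq:Lambda}
-\bar\kappa\norm{h^-}\le\Lambda[h]\le\bar\kappa\norm{h^+}.
\end{equation}
In the model the initial data are nonnegative and have total mass one.

\subsection{Contact dynamics and notion of solution}\label{sec:solution}

The Fokker--Planck operators and their fluxes are
\[
Q_J(h)=\partial_xF_J[h],\qquad F_J[h]=A_Jh+\partial_x(Bh),
\]
where, for $\mu,\sigma>0$, $\delta\in[-1,1]$ and $\alpha=(1+\delta)/2$,
\[
A_J=\frac{\mu}{2\delta}\,x^{1-\alpha}
\Bigl[\Bigl(\frac{x}{m_J}\Bigr)^{\delta}-1\Bigr],\qquad
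B=\frac{\sigma^2}{2}\,x^{2-\alpha}.
\]
The case $\delta=0$ is understood as a limit, and the $m_J=m_J(t)>0$ are given.
We only use that $A_J$ and $B$ are smooth in $x\in\Rp$ and that $B\ge0$.

No class of solutions is specified in \cite{FMZ}, where the computations are done
for regular solutions with vanishing boundary terms at $0$ and $+\infty$. We make
this precise as follows. Let $0<T\le+\infty$ and $X=C([0,T);L^1(\Rp))$. Given
$r\in X$, a function $u\in X$ solves
\begin{equation}\label{eq:scalar}
\partial_tu=\tfrac1\tau Q_J(u)+r
\end{equation}
if $\partial_tu\in L^1_{\rm loc}(\Rp\times(0,T))$, if
$u(\cdot,t)\in W^{2,1}_{\rm loc}(\Rp)$ for a.e.\ $t$, if \eqref{eq:scalar} holds
a.e., and if the no-flux condition
\begin{equation}\label{eq:noflux}
F_J[u](x,\cdot)\to0\quad\text{in }L^1_{\rm loc}(0,T)
\qquad\text{as }x\to0^+\text{ and as }x\to+\infty
\end{equation}
is satisfied. This notion is linear in $(u,r)$ and asks only integrability of
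$u(0)$. A solution of \eqref{eq:seir} is an $f\in X^4$ whose components solve
their equations in this sense, with the epidemic terms as sources. These terms
belong to $X$ by \eqref{eq:Lambda}. Weaker solutions are treated in Remark
\ref{rem:mild}.

\subsection{Positivity and uniqueness of the solution}

We first check that the contact dynamics preserves mass and does not increase
the norm.

\begin{proposition}\label{prop:scalar}
If $u$ solves \eqref{eq:scalar}, then for $0\le t<T$
\begin{equation}\label{eq:balance}
\intRp u(t)\,dx=\intRp u(0)\,dx+\int_0^t\!\!\intRp r\,dx\,dt',\qquad
\norm{u(t)}\le\norm{u(0)}+\int_0^t\!\!\intRp\sign(u)\,r\,dx\,dt'.
\end{equation}
\end{proposition}

\begin{proof}
Fix $0<a<b<+\infty$ and a time at which $u\in W^{2,1}_{\rm loc}$. Then $u$ is
$C^1$ and $F=F_J[u]$ is absolutely continuous on $[a,b]$. On each component
$(c,d)$ of the open set $\{x\in(a,b):u(x)\ne0\}$, the function $u$ has a constant
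sign $s$, and
\[
\int_c^d\sign(u)\,\partial_xF\,dx=sF(d)-sF(c).
\]
If $d<b$, then $u(d)=0$, hence $sF(d)=B(d)\,s\,\partial_xu(d)\le0$. In the same
way $sF(c)\ge0$ if $c>a$. Summing over the components gives
\begin{equation}\label{eq:kato}
\int_a^b\sign(u)\,\partial_xF\,dx\le|F(a)|+|F(b)|.
\end{equation}
Now integrate $\partial_t|u|=\sign(u)(\tau^{-1}\partial_xF+r)$ over
$(a,b)\times(t_0,t)$, with $t_0>0$, and apply \eqref{eq:kato}. By
\eqref{eq:noflux}, the boundary terms disappear as $a\to0^+$ and $b\to+\infty$.
Letting $t_0\to0^+$ gives the inequality. The identity follows by integrating
\eqref{eq:scalar} itself and taking the same limits.
\end{proof}

The epidemic terms in \eqref{eq:seir} add up to zero, so every solution conserves
the total mass $\sum_J\intRp f_J\,dx$. The next estimate requires no assumption
on signs.

\begin{proposition}\label{prop:key}
Let $f,g$ solve \eqref{eq:seir}--\eqref{eq:K} with the same $m_J$. Set $u=f-g$
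and $D=\sum_{J\in\Comp}\norm{u_J}$. Then for $0\le t<T$
\begin{equation}\label{eq:key}
D(t)\le D(0)+2\bar\kappa\int_0^t
\Bigl(\norm{f_I^-}\,\norm{u_S}+\norm{g_S}\,\norm{u_I}\Bigr)\,dt'.
\end{equation}
\end{proposition}

\begin{proof}
Put $s_J=\sign u_J$ and note that
$K(f_S,f_I)-K(g_S,g_I)=u_S\Lambda[f_I]+g_S\Lambda[u_I]$. Apply Proposition
\ref{prop:scalar} to each $u_J$ and add. This bounds $D(t)-D(0)$ by the integral
over $\Rp\times(0,t)$ of
\[
\zeta\,(s_I-s_E)u_E+\gamma\,(s_R-s_I)u_I
+\Lambda[f_I]\,(s_E-s_S)u_S+(s_E-s_S)\,g_S\,\Lambda[u_I].
\]
Since $|s_H|\le1$ and $s_Ju_J=|u_J|$, we have
\[
-2|u_J|\le(s_H-s_J)u_J\le0\qquad\text{for all }H,J\in\Comp.
\]
Hence the first two terms are nonpositive. By \eqref{eq:Lambda}, the third is at
most $2\bar\kappa\norm{f_I^-}\,|u_S|$ and the fourth is at most
$2\bar\kappa\norm{u_I}\,|g_S|$.
\end{proof}

We now obtain \cite[Theorem 2.6]{FMZ}, with an explicit constant, by using
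\eqref{eq:key} twice.

\begin{theorem}[Positivity, stability and uniqueness]\label{thm:main}
Let $f,g$ solve \eqref{eq:seir}--\eqref{eq:K} on $[0,T)$ with the same $m_J$ and
with initial data in $L^1(\Rp)$. If the data are nonnegative, then $f$ and $g$
remain nonnegative, and for all $t\in[0,T)$
\begin{equation}\label{eq:main}
\sum_{J\in\Comp}\norm{f_J(t)-g_J(t)}\le
e^{Ct}\sum_{J\in\Comp}\norm{f_J(0)-g_J(0)},
\end{equation}
where $C=2\bar\kappa M$ and $M=\sum_J\norm{g_J(0)}$. For data of arbitrary sign,
\eqref{eq:main} holds on each $[0,t_1]\subset[0,T)$ with
$C=2\bar\kappa\max_{[0,t_1]}\max\{\norm{f_I^-},\norm{g_S}\}$. In both cases,
$f(0)=g(0)$ implies $f=g$.
\end{theorem}

\begin{proof}
The assertion for arbitrary signs is Gronwall's lemma applied to \eqref{eq:key}.

Let $f(0)\ge0$ and $n=\sum_J\norm{f_J^-}$. Since $|f_J|=f_J+2f_J^-$, conservation
of mass gives $\sum_J\norm{f_J(t)}-\sum_J\norm{f_J(0)}=2n(t)$. Thus
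\eqref{eq:key}, written for $f$ and the zero solution, yields
\[
n(t)\le\bar\kappa\int_0^t\norm{f_S}\,n\,dt'.
\]
As $\norm{f_S}$ is continuous in time, $n\equiv0$ by Gronwall's lemma. So
$f\ge0$, and likewise $g\ge0$. Therefore $f_I^-=0$ and $\norm{g_S}\le M$ at all
times, and the constant found above is at most $2\bar\kappa M$ for every $t_1$.
\end{proof}

For unit mass the constant is $2\bar\kappa$. It does not depend on $\zeta$,
$\gamma$, $\tau$ or the contact dynamics, and in particular it is uniform in
$\mathbf z$. The contact operators enter the proof only through
\eqref{eq:balance}, which allows the following two extensions.

\begin{remark}\label{rem:mild}
If the $m_J$ are constant in time, the theorem also holds for mild solutions.
These are functions $u\in X$ for which every integral $v=\int_{t_0}^{t_1}u\,dt$
lies in $W^{2,1}_{\rm loc}(\Rp)$, has vanishing flux at $0$ and $+\infty$, and
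satisfies $u(t_1)-u(t_0)=\tau^{-1}Q_J(v)+\int_{t_0}^{t_1}r\,dt$. Indeed, the
averages $u^\varepsilon,r^\varepsilon$ of $u,r$ over $[t,t+\varepsilon]$ satisfy
\eqref{eq:scalar} in the sense of Section \ref{sec:solution}. Here
\eqref{eq:noflux} follows by dominated convergence, because
$|F_J[u^\varepsilon]|\le\norm{Q_J(u^\varepsilon)}$. The averages converge in
$L^1$, locally uniformly in time. Along a subsequence, $\sign u^\varepsilon$ has
a weak-$*$ limit $s$ in $L^\infty$, with $|s|\le1$ and $su=|u|$. Hence
\eqref{eq:balance} holds with $s$ in place of $\sign u$, and Proposition
\ref{prop:key} uses only these two properties of $s$.
\end{remark}

\begin{remark}
In \cite{FMZ} the symbol $Q_J$ also denotes the Boltzmann-type operator from
which the Fokker--Planck one is derived, namely
\[
\intRp\varphi\,Q_J(h)\,dx=
\intRp x^{-\alpha}\bigl\langle\varphi(x')-\varphi(x)\bigr\rangle h(x)\,dx .
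\]
The brackets denote the average over a random state $x'\in\Rp$, whose law is
determined by $x$ and $m_J$. Consider solutions with components in
$X\cap W^{1,1}_{\rm loc}((0,T);L^1)$ and $x^{-\alpha}f_J(t)\in L^1$ for a.e.\
$t$, so that bounded Borel functions $\varphi$ are admissible. The choice
$\varphi=1$ gives $\intRp Q_J(u)\,dx=0$, and the choice $\varphi=\sign u$ gives
$\intRp\sign(u)Q_J(u)\,dx\le0$. Thus \eqref{eq:balance} and Theorem
\ref{thm:main} hold for this operator too.
\end{remark}

\section{Sharpness of the stability estimate}\label{sec:examples}

In both examples of this section we take $\kappa\equiv\bar\kappa$, $\delta=1$,
$\mu=\sigma^2=2\tau$ and $m_J\equiv m$ for all $J$. Then
$f_J(x,t)=\rho_J(t)p(x,t)$ solves \eqref{eq:seir} whenever the probability
density $p$ solves
\begin{equation}\label{eq:p}
\partial_tp=\partial_x\Bigl[x\Bigl(\frac pm+\partial_xp\Bigr)\Bigr]
\end{equation}
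with no flux, and $\rho$ solves the classical SEIR equations
\begin{equation}\label{eq:ode}
\dot\rho_S=-\bar\kappa\rho_S\rho_I,\qquad
\dot\rho_E=\bar\kappa\rho_S\rho_I-\zeta\rho_E,\qquad
\dot\rho_I=\zeta\rho_E-\gamma\rho_I,\qquad
\dot\rho_R=\gamma\rho_I .
\end{equation}

\subsection{The best exponent}

\begin{proposition}
If the initial data in Theorem \ref{thm:main} are nonnegative and both have total
mass one, then \eqref{eq:main} holds with $C=\bar\kappa$. No smaller constant is
valid for all such data and all values of the other parameters.
\end{proposition}

\begin{proof}
The masses are equal, so $\sum_J\norm{u_J^+}=\sum_J\norm{u_J^-}=D/2$, and
\eqref{eq:Lambda} gives $|\Lambda[u_I]|\le\bar\kappa D/2$. Insert this bound in
the proof of Proposition \ref{prop:key}, together with $f_I^-=0$ and
$\norm{g_S}\le1$. We get $D(t)\le D(0)+\bar\kappa\int_0^tD\,dt'$, and the first
claim follows.

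For the second, take $m=1$ and the steady state $p=e^{-x}$. Compare the solutions
of \eqref{eq:ode} starting from $(1-\varepsilon,0,\varepsilon,0)$ and
$(1-\varepsilon,0,0,\varepsilon)$. Then $D(0)=2\varepsilon$ and
$D'(0^+)=2\varepsilon\,(\bar\kappa(1-\varepsilon)-\gamma)$. Hence \eqref{eq:main}
forces $C\ge\bar\kappa(1-\varepsilon)-\gamma$, where $\varepsilon$ and $\gamma$
can be arbitrarily small.
\end{proof}

\subsection{Mean values depending on the solution}

\begin{proposition}
With the parameters of this section, let $m_J$ in $Q_J(f_J)$ be the mean
$\intRp xf_J\,dx\big/\intRp f_J\,dx$. Then there are two global nonnegative
solutions of unit mass, with continuous and compactly supported initial data, for
which \eqref{eq:main} fails for every $C$.
\end{proposition}

\begin{proof}
We first solve \eqref{eq:p} when the datum $p_0$ is a continuous, compactly
supported probability density with mean $m$. Let $Y\in\R^2$ have density
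$p_0(|y|^2)/\pi$, and let $N$ be an independent standard Gaussian vector in
$\R^2$. The density $P(y,t)$ of
\[
e^{-t/(2m)}\,Y+\sqrt{\tfrac m2\bigl(1-e^{-t/m}\bigr)}\;N
\]
is the usual solution of the Ornstein--Uhlenbeck equation
$\partial_tP=\frac14\Delta P+\frac1{2m}\operatorname{div}(yP)$. It is radial and
continuous in $L^1(\R^2)$ up to $t=0$. For $t>0$ it is smooth, and $P$ and
$\nabla P$ have Gaussian decay, locally uniformly in $t$. Writing
$P=p(|y|^2,t)/\pi$ turns its equation into \eqref{eq:p}. The flux equals
$\pi(|y|^2P/m+y\cdot\nabla P/2)$, which vanishes at both ends, as does $xp$. The
mean of $p(t)$ is $e^{-t/m}m+m(1-e^{-t/m})=m$. So, if $\rho$ is a positive
solution of \eqref{eq:ode} with $\sum_J\rho_J=1$, the functions $\rho_Jp$ solve
\eqref{eq:seir} with their own means.

Next, choose continuous probability densities $h,h_1,h_2$ supported in $[1,2]$,
$[3,4]$, $[5,6]$ respectively, with $h$ of unbounded variation. The data
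$p_0=(h+h_1)/2$ and $q_0=(h+h_2)/2$ have means $m<\tilde m$. Let $p,q$ be the
corresponding solutions, and set $f_J=\rho_Jp$ and $g_J=\rho_Jq$. Then
$D(t)=\norm{p(t)-q(t)}$ and $D(0)=1$.

Suppose that $D(t)\le e^{Ct}$. Fix $\chi\in C_c^\infty(2,+\infty)$ with
$|\chi|\le1$, $\chi=1$ on $[3,4]$ and $\chi=-1$ on $[5,6]$. For any
$\psi\in C_c^\infty(1,2)$ with $|\psi|\le1$, put $\varphi=\psi+\chi$ and
$w(t)=\intRp\varphi\,(p-q)\,dx$. By \eqref{eq:p},
\[
\frac{d}{dt}\intRp\varphi\,p\,dx
=\intRp\Bigl[(x\varphi')'-\frac{x\varphi'}{m}\Bigr]p\,dx,
\]
and the same holds for $q$ with $\tilde m$. In particular $w$ is $C^1$ up to
$t=0$. Since $w(0)=1$ and $w(t)\le D(t)\le e^{Ct}$, we obtain
\[
C\ge w'(0)=\frac12\Bigl(\frac1{\tilde m}-\frac1m\Bigr)
\int_1^2x\,h(x)\,\psi'(x)\,dx .
\]
The supremum of the right-hand side over $\psi$ is a positive multiple of the
total variation of $xh$ on $(1,2)$. This variation is infinite, a contradiction.
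\end{proof}

\section*{Conclusion}

For a bounded contact function and prescribed values $m_J$, the single inequality
\eqref{eq:key} gives positivity, $L^1$ stability and uniqueness for the kinetic
SEIR system. For nonnegative data of unit mass, the best exponent valid for all
parameters is $\bar\kappa$. When the drift uses the means of the solution itself,
the estimate fails, and a stability result would need a different distance or
more regular data.

\end{document}
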